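# Releasing the Marginals of a Tree Model Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Cormode, Kulkarni and Srivastava release 2-way marginals under $\epsilon$-local differential privacy by sampling Hadamard coefficients. They suggest reaching higher orders through a dependency tree fitted to these marginals. We determine how accurate this can be when $\epsilon\le1$ and $N$ users draw $d$ binary attributes from an unknown tree model.

For large $d$ and every $2\le k\le d$, the optimal one-round error over all $k$-way marginals is $\Theta(\min\{1,kd\sqrt{\log d}/(\epsilon\sqrt N)\})$ in total variation. The Hadamard reports attain it with a different decoder. Learning the whole model to small constant error in one round therefore takes $\Theta(d^4\log d/\epsilon^2)$ users. This lower bound already holds for tree Ising models without external field, and for these we show that $\tilde\Theta(d^3/\epsilon^2)$ users are necessary and sufficient with interaction. Finally, the mutual information lost by the Chow–Liu tree of the Hadamard reports is minimax optimal, up to a constant in one round and up to logarithmic factors with interaction.

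## 1 Introduction

Under local differential privacy (LDP), each user randomizes her record before anyone else sees it. Cormode, Kulkarni and Srivastava [9] studied marginal tables in this model. Their best protocol, InpHT, has each user report one randomized Hadamard coefficient. It recovers a $k$-way marginal of $d$ binary attributes with total variation error about $(2d)^{k/2}/(\epsilon\sqrt N)$. For arbitrary data, one-round protocols do need $\Omega((d/k)^k)$ users [15], so large $k$ calls for a model of the population.

Section 6.2 of [9] proposes one. It fits a Chow–Liu tree to the private 2-way marginals, and remarks that joint distributions of higher order can then be read from the tree. The tree is evaluated experimentally by its total mutual information, with no guarantee. We ask what this approach can achieve, and whether different reports could achieve more.

**Motivating example: skipped episodes.** Suppose that half of the attributes record which episodes of a series a user has watched, and the others are unrelated. Viewers tend to watch all episodes or none, but each episode is an exception with probability about $1/d$. Together these exceptions carry a constant part of the joint distribution. To see which episodes are skipped together, we need 2-way marginals to within about $1/d$. InpHT spreads its users over about $d^2$ coefficients, so it needs about $d^4$ users.

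This looks wasteful. An aggregator who knew which attributes belong to the series could ask about the few exceptions alone. We show that, without this knowledge, every one-round protocol pays the same price. ∎

**Our Contributions.** Assume $\epsilon\le1$ and $d\ge160$, and write

$$\eta=\frac{d\sqrt{\log d}}{\epsilon\sqrt N},\qquad \eta_0=\frac{d}{\epsilon\sqrt N}.$$

- For binary tree models and all $2\le k\le d$, the optimal one-round error over all $k$-way marginals is $\Theta(\min\{1,k\eta\})$, with absolute constants. The 2-way reports of InpHT attain it by exhaustive search, and come within a factor $O(\log k)$ in polynomial time (Section 4).
- Every interactive protocol has error $\Omega(\min\{1,\sqrt k\,\eta_0\})$. For $k=d$, small constant error and models without external field, we match this up to logarithmic factors. Interaction then saves a factor of nearly $d$ in users (Section 5).
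- For the mutual information score used in [9], their method is optimal in one round up to a constant. Interaction gains only logarithmic factors, even on exact tree models (Section 6).

Sections 2 and 3 give background. The longer proofs are in the Appendix.

## 2 Related Work

### 2.1 Local Differential Privacy

**Lower bounds.** Duchi, Jordan and Wainwright [13] developed minimax bounds for LDP, and Duchi and Rogers [14] treated full interaction. Edmonds, Nikolov and Ullman [15] characterized linear queries in one round. The case $k=2$ of our problem is essentially the known task of finding one biased parity, or one correlated pair [10, 15]. We use the divergence calculations of this literature. Our addition is the growth with $k$, which in one round comes from hiding rare events among irrelevant attributes.

**Interaction.** Interaction is known to help for other tasks [16, 18]. The closest example is a polynomial gap for block-sparse mean estimation, due to Acharya et al. [1]. Our interactive protocol adapts the recursive preconditioning of Kamath et al. [17] from the central model.

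### 2.2 Learning Tree Models

**Without privacy.** The Chow–Liu algorithm [8] learns a binary tree model to total variation $\alpha$ from $O(d\log d/\alpha^2)$ samples [12]. On tree models it loses only about $d/N$ in mutual information [2]. We borrow the edge-matching analysis of [2].

**From pairs to larger sets.** For two tree Ising models without external field, Bresler and Karzand [6] bound the distance between $k$-way marginals by $k2^k$ times that between 2-way marginals. Boix-Adserà, Bresler and Koehler [4] fit such models efficiently, and ask about external fields and larger alphabets. Choo et al. [7] obtain a polynomial factor for the leaves of latent trees without external field. A tight rate needs a linear factor, which we prove using a variant of the two-tree ordering lemma of Daskalakis and Pan [11].

**With noise or privacy.** Trees have been learned from samples with independently flipped bits [19], and the entropy of a tree model has been estimated under LDP [5]. We know of no earlier minimax rates for the tasks studied here.

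## 3 Model And Preliminaries

Each of $N$ users holds an independent draw $x\in\{\pm1\}^d$ from a population $P$. Since the modeling assumption concerns $P$, we measure error against $P$, whereas [9] uses the empirical table. Throughout, $0<\epsilon\le1$ and $d\ge160$. Logarithms are natural, and $\tilde O$ hides powers of $\log(d/\alpha)$.

### 3.1 Marginals and Trees

Write $P_U$ for the marginal on $U\subseteq[d]$ and $\|P-Q\|$ for total variation distance. Put

$$D_k(P,Q)=\max_{|U|\le k}\|P_U-Q_U\|.$$

The *$k$-way error* of estimates $\widehat P_U$ is $\max_{|U|\le k}\|\widehat P_U-P_U\|$. We use two standard bounds, in which conditional distributions on null events are arbitrary:

$$\|P-Q\|\le\sum_t\mathsf E_P\|P(x_t\mid x_{<t})-Q(x_t\mid x_{<t})\|,\tag{1}$$

$$\mathsf E_P\|P(y\mid z)-Q(y\mid z)\|\le\|P_{yz}-Q_{yz}\|+\|P_z-Q_z\|.\tag{2}$$

**Definition 1 (Tree model).** $P$ is a *tree model* on a spanning tree $T$ of $[d]$ if, for one and hence every choice of root, $P(x)=P(x_{\rm root})\prod_{v\ne\rm root}P(x_v\mid x_{{\rm parent}(v)})$. It is *symmetric* if also $P(x)=P(-x)$.

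Symmetric models are the tree Ising models without external field, with deterministic edges allowed. In such a model the products $x_ux_v$ over the edges are independent. The correlations $\rho_{uv}=\mathsf E\,x_ux_v$ multiply along paths.

The *Hadamard coefficient* of $S\subseteq[d]$ is $P[S]=\mathsf E_P\chi_S$, where $\chi_S(x)=\prod_{v\in S}x_v$. A *consistent system* $R$ is a family of 2-way probability tables $R_{uv}$ with common 1-way marginals $R_u$. It is *within $\Delta$* of $P$ if $\|R_{uv}-P_{uv}\|\le\Delta$ for all pairs.

### 3.2 Local Differential Privacy

All parties share a random seed. Given the seed, transcripts take countably many values.

**Definition 2.** A protocol is *$\epsilon$-LDP* if, for every seed, changing one user's record changes the probability of any transcript by a factor of at most $e^\epsilon$. In a *one-round* protocol, each user sends one message without seeing the others. In an *interactive* protocol, users may speak repeatedly in response to everything said so far.

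**Basic Private Mechanisms.** In InpHT for 2-way marginals, a user draws a uniform nonempty set $S$ with $|S|\le2$ and reports $\chi_S(x)$ by randomized response.

**Fact 1 (following [9]).** If $\eta\le1$, then for any $P$ these reports give a consistent system within $\Delta$ of $P$. Here $\Delta=O(\eta)$ both in expectation and with probability at least $1-1/d$.

Indeed, each user gives an unbiased estimate of each coefficient, of size $O(d^2/\epsilon)$ and variance $O(d^2/\epsilon^2)$. By Bernstein's inequality, the average errs by more than $t\eta$ with probability at most $2d^{-\Omega(t)}$ for $t\ge1$. Take a union bound and form the tables. A linear program finds the nearest consistent system, which removes negative cells and at most doubles the error.

**Fact 2 (see [3, 13]).** Let $F(x)$ be a vector of Euclidean norm at most $B$. Then $n$ users, each sending one $\epsilon$-LDP bit, give an unbiased estimate of $\mathsf EF$ whose error in each unit direction is subgaussian with parameter $O(B/(\epsilon\sqrt n))$.

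For this, give each user a fresh public standard Gaussian vector $g$. She sends a sign $y$ with mean $\tanh(\epsilon/2)\,(\|F\|_2/B)\operatorname{sign}\langle g,F\rangle$. The aggregator averages $\sqrt{\pi/2}\,Byg/\tanh(\epsilon/2)$.

## 4 One-Round Marginal Release

### 4.1 A Master Theorem for Lower Bounds

Let $g$ be a uniformly random symmetry of the cube, which permutes the attributes and negates a random subset of them. Write $gP$ for the image of $P$, and $K(P)$ for the distribution of the message of a randomizer $K$.

**Theorem 1.** *For any populations $P,P'$ and any $\epsilon$-LDP randomizer $K$,*

$$\mathsf E_g\,\mathrm{KL}\big(K(gP)\,\|\,K(gP')\big)\le3\epsilon^2\Lambda,\qquad \Lambda=\max_\ell\binom d\ell^{-1}\sum_{|S|=\ell}\big(P[S]-P'[S]\big)^2.$$

So after a random relabeling, what any report can reveal is limited by how much a random Hadamard coefficient of the best order changes. Our hard populations make this change small at every order.

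### 4.2 From 2-Way to $k$-Way Marginals

In this subsection each attribute may take $r\ge2$ values. Let $R$ be a consistent system within a known $\Delta$ of a tree model.

For distinct $u,v,c$, let $\kappa^R_c(u,v)$ be the total variation distance between $R_{uv}$ and the table $\sum_{x_c}R(x_c)R(x_u\mid x_c)R(x_v\mid x_c)$. The latter is what we would see if $c$ separated $u$ from $v$. Let $G_c$ be the graph on $[d]\setminus\{c\}$ that joins $u$ and $v$ when $\kappa^R_c(u,v)>4\Delta$.

**Procedure Decode$(U)$.**

1. If $|U|\le2$, return $R_U$.
2. Find $c\in[d]$ such that no component of $G_c$ contains more than half of $U$.
3. Split $U\setminus\{c\}$ by component. Merge the two smallest parts until at most three nonempty parts $U_i$ remain.
4. Draw $x_c$ from $R_c$. Given $x_c$, draw each $x_{U_i}$ independently from Decode$(U_i\cup\{c\})$. Return the distribution of $x_U$.

**Lemma 1.** *If $R$ is within $\Delta$ of a tree model $P$ and $|U|=k\ge2$, then Decode$(U)$ is within $O(rk\log k\cdot\Delta)$ of $P_U$. Any cell of it can be computed in time polynomial in $d$ and $r$.*

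When both distributions are tree models, the logarithm can be removed.

**Theorem 2.** *For tree models $P$ and $Q$, on possibly different trees,*

$$D_k(P,Q)=O(rk)\cdot D_2(P,Q).$$

### 4.3 The Optimal Error

**Theorem 3.** *Let $2\le k\le d$. Over one-round $\epsilon$-LDP protocols and binary tree models, the minimax expected $k$-way error is*

$$\Theta\left(\min\left\{1,\frac{kd\sqrt{\log d}}{\epsilon\sqrt N}\right\}\right).$$

*The lower bound holds already for symmetric tree models. The upper bound uses only the 2-way reports of InpHT.*

The decoder for the upper bound returns the tree model whose 2-way marginals are nearest to $R$, so one model serves every $k$. Lemma 1 gives a polynomial-time alternative with error $O(k\log k\cdot\eta)$, with probability at least $1-1/d$.

The guarantee in [9] is weaker than ours, since it asks only that each fixed table be accurate with constant probability. This makes little difference. For $k\ge160$, our proof also gives a single $k$-way table whose error is $\Omega(\min\{1,k\sqrt{\log k}\,\eta_0\})$ with probability at least $1/6$.

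## 5 Interactive Marginal Release

Interaction cannot remove the cost of locating many weak edges.

**Theorem 4.** *Let $2\le k\le d$. Every interactive $\epsilon$-LDP protocol has expected $k$-way error $\Omega(\min\{1,\sqrt k\,\eta_0\})$ on some symmetric tree model.*

It can reduce the cost of rare disagreements.

**Theorem 5.** *Let $0<\alpha\le1/2$. There is an $\epsilon$-LDP protocol that learns every symmetric tree model to expected total variation error $\alpha$ from $\tilde O(d^3/(\epsilon^2\alpha^3))$ users. It has $O(\log(d/\alpha))$ rounds, and each user sends one bit.*

The protocol rescales the records so that rare disagreements become visible. The rarest ones would then have very large norm, and discarding records by norm could destroy the tree structure. We instead discard records that violate certain equalities between attributes, and show that what remains is exactly a tree model.

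**Summary.** For $\alpha$ below a small constant, the numbers of users needed for expected error $\alpha$ are as follows.

| Task | One round | Interactive |
|---|---|---|
| All $k$-way marginals of a binary tree model | $\Theta\big(k^2d^2\log d/(\epsilon\alpha)^2\big)$ | $\Omega\big(kd^2/(\epsilon\alpha)^2\big)$ |
| A whole symmetric tree model | $\Theta\big(d^4\log d/(\epsilon\alpha)^2\big)$ | $\Omega\big(d^3/(\epsilon\alpha)^2\big)$ and $\tilde O\big(d^3/(\epsilon^2\alpha^3)\big)$ |

## 6 Applications and Extensions

### 6.1 Bayesian Modeling

The experiment in [9] scores a tree $T$ by $\sum_{uv\in T}I_P(x_u;x_v)$. The *deficit* of a tree is the best possible score minus its own. When $P$ is a tree model, the deficit equals the KL divergence from $P$ to the model on that tree with the same edge marginals [8].

Let $\varphi(t)=t\log(e/t)$ for $t\le1$, and $\varphi(t)=1$ otherwise. This function is concave and nondecreasing. The binary entropy $h$ satisfies $\varphi/2\le h\le\varphi$ on $[0,1/2]$.

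**Theorem 6.**

1. *For every population, the Chow–Liu tree of the tables in Fact 1 has expected deficit $O(d\,\varphi(\eta))$.*
2. *Every one-round $\epsilon$-LDP protocol has expected deficit $\Omega(d\,\varphi(\eta))$ on some symmetric tree model.*
3. *Every interactive $\epsilon$-LDP protocol has expected deficit $\Omega(d\min\{1,\eta_0\})$ on some binary tree model.*

Thus both logarithms in the first bound are necessary in one round. The non-private rate of about $d/N$ on tree models has no counterpart under LDP.

### 6.2 Categorical Attributes

For fixed $r$, encode each attribute in $\lceil\log_2r\rceil$ bits, as in [9]. Sample only the $O_r(d^2)$ coefficients that involve at most two attributes. Fact 1 then holds with constants depending on $r$. Theorem 2 applies as stated, and binary models are a special case. So the rate in Theorem 3 holds for $r$-valued tree models, with constants depending on $r$.

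## 7 Concluding Remarks

For tree models, no one-round report improves on the 2-way Hadamard report by more than a constant factor, at any order $k$. The interactive picture is less complete. Theorem 5 covers only symmetric models and $k=d$, and is a factor of about $1/\alpha$ from the lower bound. We do not know whether error of order $\sqrt k\,\eta_0$ is attainable in general, up to logarithms. We also have no polynomial-time decoder that avoids the factor $\log k$ in Lemma 1.

## Appendix: Deferred Proofs

### Proof of Theorem 1

For a possible message $z$, let $m_z=\min_xK(z\mid x)$ and $f_z(x)=K(z\mid x)-m_z$. Then $\sum_zm_z\le1$ and $0\le f_z\le(e^\epsilon-1)m_z$. Write $f_z=\sum_Sc_{z,S}\chi_S$. By Parseval's identity, $\sum_Sc_{z,S}^2\le3\epsilon^2m_z^2$.

Let $g$ consist of the permutation $\pi$ and the signs $\sigma$, and put $\nu[S]=P[S]-P'[S]$. Bounding KL by $\chi^2$ gives

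$$\mathrm{KL}\le\sum_z\frac1{m_z}\Big(\sum_Sc_{z,S}\,\chi_S(\sigma)\,\nu[\pi^{-1}S]\Big)^2.$$

Averaging over $\sigma$ removes the cross terms. Averaging over $\pi$ replaces $\nu[\pi^{-1}S]^2$ by its mean over the sets of size $|S|$, which is at most $\Lambda$. The result is at most $3\epsilon^2\Lambda\sum_zm_z$. ∎

### Proof of Lemma 1

Let $P$ be a tree model on $T$. By (1) and (2), $|\kappa^R_c-\kappa^P_c|\le4\Delta$. So pairs separated by $c$ in $T$ are not joined in $G_c$, and pairs not joined have $\kappa^P_c\le8\Delta$. In particular, a centroid of $T$ with respect to $U$ satisfies Step 2. The parts in Step 3 have size at most $|U|/2$, since the two smallest of four or more parts hold at most half of $U$.

*One edge.* Suppose that $x_c,x_u,x_v$ form a Markov chain. We claim that

$$\mathsf E_P\|P(x_v\mid x_u)-P(x_v\mid x_c)\|\le(r-1)\,\kappa^P_c(u,v).\tag{3}$$

We use a level-set argument familiar from electrical flows. For values $a,a'$ of $x_u$, let $w(a,a')=\sum_{x_c}P(x_c)P(a\mid x_c)P(a'\mid x_c)$, which is symmetric. For a value $y$ of $x_v$, put

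$$f_y(a)=P(y\mid a),\qquad\delta_y(a)=\sum_{a'}w(a,a')\big(f_y(a)-f_y(a')\big).$$

Then $\kappa^P_c(u,v)=\frac12\sum_{y,a}|\delta_y(a)|$. By convexity, the left side of (3) is at most $\frac12\sum_y\sum_{a,a'}w(a,a')|f_y(a)-f_y(a')|$.

Fix $y$, and number the values so that $f_y$ is nonincreasing. Since $\delta_y$ sums to zero, each $t<r$ satisfies

$$\sum_{a\le t<a'}w(a,a')\,|f_y(a)-f_y(a')|=\sum_{a\le t}\delta_y(a)\le\frac12\sum_a|\delta_y(a)|.$$

Every pair $a<a'$ occurs for some $t$. Summing over $t$ and $y$ gives (3).

*One split.* Let $n=|U|\ge3$ and $W=U\cup\{c\}$, and root $T$ at $c$. Cut the smallest subtree containing $W$ at the vertices of $W$ and at its branching vertices. This leaves at most $2n$ paths, which we call segments.

Call an edge of $T$ *light* if it avoids $c$ and is not in $G_c$. In each segment that has a light edge, choose one, say $uv$ with parent $u$. Replace the factor $P(x_v\mid x_u)$ by $P(x_v\mid x_c)$. The result $P'$ is a tree model with $P'_c=P_c$. By (1) and (3),

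$$\|P-P'\|\le\delta:=16(r-1)n\Delta.$$

A path of $T$ between different parts $U_i$ contains either $c$ or a light edge. It is a union of segments, so in the second case it contains a chosen edge. Hence the parts are independent given $x_c$ under $P'$. Replacing each of their at most three conditional distributions by that under $P$ costs at most $\delta$. Therefore

$$\Big\|P_W-P_c\prod_iP(x_{U_i}\mid x_c)\Big\|\le4\delta.$$

*The recursion.* By induction, every output of Decode has 1-way marginals $R_u$. If $e(U)$ denotes the error, then (1) and (2) give

$$e(U)\le4\delta+\Delta+\sum_i\big(e(U_i\cup\{c\})+\Delta\big).$$

Give a call the weight $|U|-2$. Each child has at most half the weight of its parent. There are at least two children, so their weights sum to at most that of the parent. A call of positive weight adds error $O(r\Delta)$ times its weight, including the errors of its children of weight zero. There are $O(\log k)$ levels, which proves the bound.

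The output is obtained by gluing tree models at single vertices. It is thus a marginal of a tree model on $O(k\log k)$ nodes, and its cells can be computed by dynamic programming. ∎

### Proof of Theorem 2

The 2-way tables of $Q$ are within $\Delta=D_2(P,Q)$ of both $P$ and $Q$. Applying Lemma 1 to both gives $D_{15}(P,Q)=O(r\Delta)$.

Fix $U$ with $|U|\le k$. We build a sequence $W$ of distinct vertices that contains $U$. For a component $C$ of either tree with $W$ removed, let $b(C)$ be the number of its neighbors in $W$ in that tree. Put $\Phi_L=\sum_C\max\{0,b(C)-L\}$, summed over both trees.

Adding a vertex of $C$ to $W$ splits $C$ into components with $b_i+1$ neighbors, where $\sum_ib_i\le b(C)$. For $L\ge1$, each tree's share of $\Phi_L$ therefore grows by at most 1. Until $U\subseteq W$, take one of the following steps.

- If every component has $b(C)\le5$, add a new element of $U$.
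- Otherwise, pick $C$ with $b(C)\ge6$. Add a centroid of $C$ with respect to its neighbors, so that every $b_i\le b(C)/2$.

We maintain $\Phi_5\le2$, and hence $b(C)\le7$. A step of the first kind starts from $\Phi_5=0$ and raises each of $\Phi_4,\Phi_5$ by at most 2. In a step of the second kind, the pieces of $C$ have at most 4 neighbors each. That tree's shares of $\Phi_5$ and $\Phi_4$ fall by at least 1 and 2. So $\Phi_5$ does not grow, and $\Phi_4$ falls by at least 1. There are thus at most $2k$ such steps, and $|W|\le3k$.

When $w_t$ is added, let $B_t$ be the set of neighbors of its components in the two trees. Then $|B_t|\le14$, and $B_t$ separates $w_t$ from the other earlier vertices in both trees. By (1) and (2),

$$\|P_W-Q_W\|\le\sum_t2\,\|P_{B_t\cup\{w_t\}}-Q_{B_t\cup\{w_t\}}\|\le6k\,D_{15}(P,Q).\qquad∎$$

### Proof of Theorem 3

*Upper bound.* We may assume $\eta\le1$. Take $R$ from Fact 1, and let $Q$ be a tree model minimizing $\max_{u,v}\|Q_{uv}-R_{uv}\|$, which exists by compactness. Then $D_2(P,Q)\le2\Delta$, and Theorem 2 gives $\mathsf E\,D_k(P,Q)=O(k\eta)$.

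*The hard family.* Let

$$s=\lfloor d/10\rfloor\ge16,\qquad m=4s,\qquad p=\min\Big\{\frac12,\frac{d\sqrt{\log s}}{80\,\epsilon\sqrt N}\Big\}.$$

For $\theta\in[s]^m$, the population $P_\theta$ has four kinds of attribute:

- one uniform *hub*;
- *anchors* $a_1,\dots,a_s$, each differing from the hub independently with probability $p$;
- *leaves* $b_1,\dots,b_m$, with $b_j=a_{\theta_j}$;
- independent uniform *noise* in the remaining positions.

An anchor and its leaves form a *group*. Draw $\theta$ and $g$ uniformly, and run the protocol on the symmetric tree model $gP_\theta$.

**Claim.** *Any guess of $\theta_j$ from the transcript, the seed, $g$ and the other coordinates $\theta_{-j}$ is correct with probability at most $1/2$.*

To prove this, note that $P_\theta[S]=0$ if $|S|$ is odd or $S$ contains noise. Otherwise $P_\theta[S]=(1-2p)^{o(S)}$, where $o(S)$ counts the groups that meet $S$ in an odd number of attributes.

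Obtain $\theta'$ by resampling $\theta_j$. Let $J$ be the union of the groups $\theta_j$ and $\theta'_j$, without $b_j$, so that $\mathsf E|J|\le10$. The count $o(S)$ can change only if $S$ contains $b_j$ and meets $J$. It changes by at most 2, so the coefficient changes by at most $4p$.

For a fixed $u\in J$, a uniform set of size $\ell\ge2$ contains $b_j$ and $u$ and avoids the noise with probability at most

$$\frac{\ell(\ell-1)}{d(d-1)}\Big(\frac{5s-1}{d-2}\Big)^{\ell-2}\le\frac{\ell(\ell-1)2^{2-\ell}}{d(d-1)}\le\frac3{d(d-1)}.$$

Hence $\mathsf E\Lambda\le480p^2/(d(d-1))\le500p^2/d^2$.

The mutual information between $\theta_j$ and the transcript, given the seed, $g$ and $\theta_{-j}$, is at most the expected KL divergence between the transcripts under $\theta$ and $\theta'$. In one round this divergence is a sum over users. By Theorem 1 it is at most $1500N\epsilon^2p^2/d^2\le\frac14\log s$. Since $\log2\le\frac14\log s$, Fano's inequality proves the claim.

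*From guesses to marginals.* Let $\mathcal E$ be the $k$-way error. Choose $\hat\theta$ so that the $k$-way error would be smallest if the population were $gP_{\hat\theta}$. Then $D_k(P_\theta,P_{\hat\theta})\le2\mathcal E$.

By the claim, $\hat\theta$ is wrong on at least $m/2$ leaves in expectation. It is therefore wrong on at least $m/4=s$ leaves with probability at least $1/3$. If anchor $i$ has $n_i$ leaves, then $\mathsf E\sum_in_i^2\le20s$, so $\sum_in_i^2\le120s$ with probability at least $5/6$. Both events hold with probability at least $1/6$. By Cauchy–Schwarz, the wrong leaves then have at least $s/120$ distinct true anchors.

Take $t=\min\{\lfloor k/2\rfloor,\lceil s/120\rceil\}=\Omega(k)$ wrong leaves with distinct true anchors. Consider the event that each of them equals its true anchor. It involves at most $k$ attributes and has probability 1 under $P_\theta$.

Under $P_{\hat\theta}$ the event requires $a_{\theta_j}=a_{\hat\theta_j}$ for each chosen $j$. These pairs form a graph with at least $t$ non-isolated vertices, so it contains a forest with at least $t/2$ edges. Given the hub, reveal the anchors along this forest. Each edge forces the value of a new anchor, so the event has probability at most $(1-p)^{t/2}$. Hence

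$$2\mathcal E\ge1-e^{-pt/2}\ge\tfrac14\min\{1,pt\}=\Omega(\min\{1,k\eta\}).$$

For the single-table statement, take $s=\lfloor k/10\rfloor$ instead. Define $\hat\theta$ from the estimate of one $k$-way table that contains the hub, the anchors and the leaves. The rest is unchanged. ∎

### Proof of Theorem 4

We define two families, the second for use in Theorem 6. Let

$$s=\lfloor d/10\rfloor,\qquad m=d-1-s\ge8s,\qquad\gamma=\min\Big\{\frac12,\frac{\sqrt{ms}}{7\epsilon\sqrt N}\Big\}.$$

The attributes are anchors $a_1,\dots,a_s$, leaves $b_1,\dots,b_m$ and a *switch*. Independently, each $\theta_j$ is 0 with probability $1/2$ and otherwise uniform in $[s]$.

- *Weak family.* The switch, the anchors and the leaves with $\theta_j=0$ are independent and uniform. Every other leaf is $a_{\theta_j}$ times an independent sign of mean $\gamma$.
- *Rare family.* With probability $1-\gamma$, all attributes are $+1$. Otherwise the switch is $-1$, the anchors and the leaves with $\theta_j=0$ are independent and uniform, and every other leaf equals $a_{\theta_j}$.

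Both consist of tree models, and the weak ones are symmetric.

**Claim.** *In either family, suppose that each $\theta_j$ is guessed from the transcript, the seed and $\theta_{-j}$. Then in expectation at least $m/4$ leaves have $\theta_j\ne0$ and are guessed wrongly.*

Fix the seed and $\theta$. When $\theta_j=0$, let $\theta^{ji}$ be $\theta$ with $\theta_j$ set to $i$. Let $\mathsf E^*$ denote expectation under $P_\theta$, conditioned in the rare family on the switch being $-1$. For any function $q$,

$$\mathsf E_{\theta^{ji}}q-\mathsf E_\theta q=\gamma\,\mathsf E^*[q\,a_ib_j].$$

Under $\mathsf E^*$, the functions $a_ib_j$ with $\theta_j=0$ are orthonormal and have mean zero.

Given the records $x^1,\dots,x^N$, a transcript $z$ has probability $\prod_nq_n(z,x^n)$, where $q_n$ collects the probabilities of user $n$'s messages. For possible $z$, privacy says that $q_n(z,\cdot)$ varies by a factor of at most $e^\epsilon$. Let $\Pi_\theta$ be the distribution of the transcript, and put

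$$\delta_{nji}(z)=\frac{\mathsf E_{\theta^{ji}}\,q_n(z,\cdot)}{\mathsf E_\theta\,q_n(z,\cdot)}-1\ \ge\ e^{-1}-1.$$

Bessel's inequality, applied to $q_n-\min q_n$, gives $\sum_{j:\theta_j=0}\sum_i\delta_{nji}^2\le3\epsilon^2\gamma^2$. Also $\delta_{nji}$ has mean zero under $\Pi_\theta$, because $(1+\delta_{nji})\Pi_\theta$ is the transcript distribution when only user $n$ is drawn from $P_{\theta^{ji}}$. Since $-\log(1+\delta)\le-\delta+\delta^2$ for $\delta\ge e^{-1}-1$,

$$\sum_{j:\theta_j=0}\sum_i\mathrm{KL}(\Pi_\theta\,\|\,\Pi_{\theta^{ji}})\le3N\epsilon^2\gamma^2.$$

Now average over $\theta$. The divergence between the cases $\theta_j=0$ and $\theta_j=i$, averaged over $j$, $i$ and $\theta_{-j}$, is at most $6N\epsilon^2\gamma^2/(ms)\le1/8$. By Pinsker's inequality the average total variation distance is at most $1/4$. When $\theta_j=0$, a guess equals a uniform $i$ with probability at most $1/s$. So given $\theta_j\ne0$, the guess is correct with probability at most $1/s+1/4\le1/2$, on average over $j$. This proves the claim.

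Use the weak family, and define $\hat\theta$ by minimum distance as in the previous proof. With probability at least $1/7$, at least $m/8$ leaves have $0\ne\theta_j\ne\hat\theta_j$. Some set $A\subseteq[s]$ has $\theta_j\in A$ and $\hat\theta_j\notin A$ for at least a quarter of them, as a random set shows. Take $t=\min\{\lfloor k/2\rfloor,\lceil m/32\rceil\}=\Omega(k)$ such leaves, and let $Y=\sum_jb_ja_{\theta_j}$ be the sum over them.

Under $P_{\hat\theta}$ these leaves are independent of the anchors in $A$. Hence $Y$ is symmetric, and $\mathsf E\sin(\lambda Y)=0$ for all $\lambda$. Under $P_\theta$,

$$\mathsf Ee^{\mathrm i\lambda Y}=(\cos\lambda+\mathrm i\gamma\sin\lambda)^t.$$

Take $\lambda=\arctan\min\{t^{-1/2},(\gamma t)^{-1}\}$. This number then has modulus at least $e^{-1/2}$, and argument between $\frac\pi4\min\{1,\gamma\sqrt t\}$ and 1. So $\mathsf E\sin(\lambda Y)=\Omega(\min\{1,\gamma\sqrt t\})$. Since $Y$ involves at most $k$ attributes,

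$$2\mathcal E\ge D_k(P_\theta,P_{\hat\theta})=\Omega(\min\{1,\sqrt k\,\eta_0\}).\qquad∎$$

### Proof of Theorem 5

Set

$$\tau=\frac\alpha{100d},\qquad\lambda=\tau^4,\qquad L=\frac2\tau\log\frac e\lambda,\qquad\gamma^2=\frac{\alpha^2}{10^5\,d\log(d/\alpha)}.$$

Every estimate below applies Fact 2 to fresh users, so the protocol is $\epsilon$-LDP. At a logarithmic cost, all the stated accuracies hold together with probability at least $1-\alpha/2$. We assume that they do.

An edge $e=uv$ of the true tree $T$ *flips* when $x_ux_v$ takes its less likely value. This has probability $q_e=(1-|\rho_e|)/2$. A *freezing event* $E$ says that no edge of some set flips, where the set contains all edges with $q_e\le\tau$ and only edges with $q_e\le2\tau$. Then $P(E)\ge1-\alpha/50\ge0.99$. Since flips are independent, $P^E=P(\cdot\mid E)$ is a symmetric tree model on $T$. Let $\Sigma^E=\mathsf E[xx^\top\mid E]$.

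**Lemma 2.** *Let $G$ be a known event that contains a freezing event $E$. In $O(\log(d/\alpha))$ rounds, $\tilde O(d^3/(\epsilon\alpha)^2)$ users suffice to find $M\succ0$ with*

$$0.98\,\Sigma^E\preceq M\preceq1.04\,\mathsf E[1_G\,xx^\top]+\lambda I.$$

*For such $M$, we have $x^\top M^{-1}x\le L$ with probability at least $1-\lambda$ under $P^E$.*

*Proof.* Let the vector $\xi$ consist of $x_{\rm root}$ and the values $(x_v-\rho_ex_u)/\sqrt{1-\rho_e^2}$, for the unfrozen edges $e=uv$ with parent $u$. Under $P^E$ we have $\mathsf E\xi\xi^\top=I$ and $x=A\xi$ for a fixed matrix $A$. Hence $\Sigma^E=AA^\top$.

The squared coordinates of $\xi$ are independent, have mean 1, and are at most $1/\tau$. So $\mathsf Ee^{\tau\|\xi\|_2^2}\le e^{2d\tau}\le e$, and $\|\xi\|_2^2>L/2$ has probability at most $\lambda$. If $M\succeq\Sigma^E/2$, then $x^\top M^{-1}x\le2\|\xi\|_2^2$, which gives the last assertion.

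For such $M$, put

$$\omega(x)=1_G(x)\,1\{x^\top M^{-1}x\le L\},\qquad W=\mathsf E_P[\omega\,xx^\top].$$

The event $\|\xi\|_2^2>L/2$ contributes at most $(\lambda d/\tau)I\preceq0.01I$ to $\mathsf E\xi\xi^\top$. Therefore $0.98\,\Sigma^E\preceq W\preceq\mathsf E[1_Gxx^\top]$.

Start from $M=dI$. In each round, estimate the mean of $\omega M^{-1/2}xx^\top M^{-1/2}$, whose Frobenius norm is at most $L$. By Fact 2 and a net over the unit sphere, $\tilde O(dL^2/\epsilon^2)$ users give error at most $0.01$ in operator norm. This yields a symmetric $\widehat W$ with $-0.01M\preceq\widehat W-W\preceq0.01M$.

Replace $M$ by $\widehat W+0.02M$, which lies between $W+0.01M$ and $W+0.03M$. The lower bound on $M$ is preserved. After $t$ rounds, $M\preceq\mathsf E[1_Gxx^\top]/0.97+0.03^t\,dI$. ∎

*Step 1: find a freezing event.* Let $E_0$ freeze exactly the edges with $q_e\le\tau$. Apply Lemma 2 with $E=E_0$ and with $G$ the whole cube. Write $\mathbf e_a$ for the unit vectors. For $a\ne b$ and a sign $\sigma$, let $w=\mathbf e_a-\sigma\mathbf e_b$. Then

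$$0.98\,P^{E_0}(x_a\ne\sigma x_b)\le\tfrac14w^\top Mw\le1.04\,P(x_a\ne\sigma x_b)+\lambda.$$

Redefine $G$ as the event that $x_a=\sigma x_b$ whenever $\frac14w^\top Mw\le1.1\tau$.

Every edge with $q_e\le\tau$ supplies such a constraint, so $G\subseteq E_0$. Conversely, every constraint fails with probability at most $1.13\tau$ under $P^{E_0}$. Its path in $T$ has at most one edge with $q_e>\tau$, since two would make it fail with probability at least $2\tau(1-\tau)$. Given $E_0$, the constraint is thus either automatic, or says that one edge with $q_e\le1.13\tau$ does not flip. So $G$ is itself a freezing event, and $\|P-P^G\|\le\alpha/50$. From now on, $\rho$ denotes the correlation matrix of $P^G$.

*Step 2: estimate differences of correlations.* Apply Lemma 2 again with $E=G$, and define $\omega$ and $W$ from the resulting $M$. Each entry of $W$ is within $\lambda$ of that of $P(G)\rho$.

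Estimate the mean of $\omega M^{-1/2}xx^\top$, whose Frobenius norm is at most $\sqrt{Ld}$, and multiply it on the left by $M^{1/2}$. With $\tilde O(Ld/(\epsilon\gamma)^2)=\tilde O(d^3/(\epsilon^2\alpha^3))$ users, we obtain $\widehat W$ such that

$$|w^\top(\widehat W-W)\mathbf e_b|\le\tfrac\gamma4\sqrt{w^\top Mw}\quad\text{for all }b\text{ and all }w=\mathbf e_u\pm\mathbf e_a.$$

By linear programming, find a symmetric $\widetilde W$ that satisfies these inequalities in place of $W$. Put $\tilde\rho=\widetilde W/P(G)$. We have $w^\top Mw\le2.08(1\pm\rho_{ua})+4\lambda$ and $\sqrt\lambda\le\gamma/3$. Hence, for all $u,a,b$,

$$\big|(\tilde\rho_{ub}\pm\tilde\rho_{ab})-(\rho_{ub}\pm\rho_{ab})\big|\le\gamma\sqrt{1\pm\rho_{ua}}+\gamma^2.\tag{4}$$

Taking $a=u$ shows that each entry of $\tilde\rho$ is within $\gamma$ of that of $\rho$.

*Step 3: choose the tree.* Let $T'$ be a maximum spanning tree for the weights $\widetilde W_{uv}^2$, and hence for $\tilde\rho_{uv}^2$. For the analysis, negate attributes so that every $\rho_{uv}\ge0$. This preserves the weights and (4).

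The paths in $T$ that join the ends of any $j$ edges of $T'$ cover at least $j$ edges. By Hall's theorem there is a bijection from edges $e=uv$ of $T$ to edges $e'=ab$ of $T'$ such that the path from $a$ to $b$ in $T$ passes through $u$ and then $v$. Put $\kappa=1-\rho_{au}\rho_{vb}$. Then

$$\rho_e-\rho_{e'}=\kappa\rho_e,\qquad g_e:=\rho_e^2-\rho_{e'}^2\ge\kappa\rho_e^2.$$

Change one endpoint at a time in (4). The error in estimating $\rho_e-\rho_{e'}$ is then at most $2\gamma\sqrt\kappa+2\gamma^2$, and the error in $\rho_e+\rho_{e'}$ is at most $2\gamma$. Multiplying the two estimates gives

$$\tilde\rho_e^2-\tilde\rho_{e'}^2\ge g_e-6\gamma\sqrt{g_e}-10\gamma^2\ge\tfrac12g_e-28\gamma^2.$$

The left sides sum to at most zero, so the average of the $g_e$ is at most $56\gamma^2$.

Two uniform signs with correlation $t$ have mutual information $I(t)=\sum_{n\ge1}t^{2n}/(2n(2n-1))$, which is convex in $t^2$. Hence

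$$I(\rho_e)-I(\rho_{e'})\le I(1)-I(\sqrt{1-g_e})\le h(g_e/2)\le\varphi(g_e).$$

By concavity, the deficit of $T'$ under $P^G$ is at most $d\,\varphi(56\gamma^2)\le\alpha^2/200$. By Pinsker's inequality, the symmetric model on $T'$ with edge correlations $\rho_{e'}$ is within $\alpha/20$ of $P^G$.

*Step 4: fit the edges.* Estimate $P(G)$, and $\mathsf E[1_Gx_ax_b]$ for the edges of $T'$, each to within $\alpha/(20d)$. This is one query of norm at most $\sqrt d$, and takes $\tilde O(d^3/(\epsilon\alpha)^2)$ users. The ratios, truncated to $[-1,1]$, are within $\alpha/(4d)$ of the $\rho_{e'}$. By (1), using them adds error at most $\alpha/8$.

The total error is below $\alpha/4$. With the failure probability, the expected error is below $\alpha$. ∎

### Proof of Theorem 6

*Part 1.* We may assume $\eta\le1$. The mutual information of a 2-way table is a signed sum of eight terms $t\log t$, and $|t\log t-t'\log t'|\le\varphi(|t-t'|)$ on $[0,1]$. So each edge weight errs by at most $8\varphi(\Delta)$, and the deficit is at most $16d\,\varphi(\Delta)$. Fact 1 and concavity give the bound.

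*Part 2.* Use the family from the proof of Theorem 3. Pairs within a group have mutual information $\log2$. The hub has $\log2-h(p)$ with each anchor, and no pair that is not within a group has more. Pairs involving noise have none.

A tree has at most $m+s$ edges that avoid the noise. If $X$ of its edges lie within groups, its deficit is therefore at least $(m-X)h(p)$.

Root the returned tree at the hub, and guess that each leaf $b_j$ belongs to the group of its parent. This uses only the tree, $g$ and $\theta_{-j}$. At most $s$ edges have an anchor as their child, so $X$ is at most $s$ plus the number of correct guesses. By the claim in that proof, $\mathsf EX\le s+m/2$. The expected deficit is at least $s\,h(p)=\Omega(d\,\varphi(\eta))$.

*Part 3.* Use the rare family from the proof of Theorem 4, again grouping each anchor with its leaves. Pairs within a group have mutual information $h(\gamma/2)$. The switch has $h(\gamma/2)-\gamma\log2$ with every other attribute. The remaining pairs are independent given the switch, so they have no more than this.

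If the returned tree has $X$ edges within groups, its deficit is at least $\gamma\log2\cdot(|\{j:\theta_j\ne0\}|-X)$. Root it at the switch and guess as in Part 2. By the claim in the proof of Theorem 4, the expected deficit is at least

$$\gamma\log2\cdot(m/4-s)\ge\gamma s\log2=\Omega(d\min\{1,\eta_0\}).\qquad∎$$

## References

1. J. Acharya, C. Canonne, Z. Sun and H. Tyagi. The role of interactivity in structured estimation. arXiv:2203.06870.
2. A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. arXiv:2011.04144.
3. J. Błasiok, M. Bun, A. Nikolov and T. Steinke. Towards instance-optimal private query release. SODA, 2019.
4. E. Boix-Adserà, G. Bresler and F. Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. arXiv:2106.03969.
5. G. Bravo-Hermsdorff, R. Busa-Fekete, M. Ghavamzadeh, A. Muñoz Medina and U. Syed. Private and communication-efficient algorithms for entropy estimation. arXiv:2305.07751.
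6. G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. arXiv:1604.06749.
7. D. Choo, Y. Dagan, C. Daskalakis and A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.
8. C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. IEEE Transactions on Information Theory, 14(3), 1968.
9. G. Cormode, T. Kulkarni and D. Srivastava. Marginal release under local differential privacy. arXiv:1711.02952.
10. Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
11. C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. arXiv:1612.03164.
12. C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. arXiv:2010.14864.
13. J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. arXiv:1604.02390.
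14. J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
15. A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. arXiv:1911.08339.
16. M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. arXiv:1904.03564.
17. G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
18. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? SIAM Journal on Computing, 40(3), 2011.
19. K. Nikolakakis, D. Kalogerias and A. Sarwate. Predictive learning on hidden tree-structured Ising models. Journal of Machine Learning Research, 22, 2021.
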